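# The Minimum Number of Transmissions for Testing the Structure of a Gaussian Graphical Model in a Distributed Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fusion center must reproduce the centralized Bayes test for the covariance matrix of a decomposable Gaussian graphical model, using messages from $K$ cluster heads. Ordered transmissions are known to save about $K/2$ messages when the smallest clique eigenvalue $\lambda$ is large. We show that on any fixed graph the largest possible average saving tends to $K-\min\{\pi_0,\pi_1\}$ whenever the Bayes error vanishes, where $\pi_0,\pi_1$ are the priors. We then treat networks of arbitrary size with bounded clique size, overlap and eigenvalue spread. For every such graph we determine the minimum average number of transmissions up to powers of $\ln\lambda$. For connected graphs whose cliques have equal size and each contain an unshared sensor, the minimum is asymptotic to $\pi_0\Lambda+\min\{\pi_1,\pi_0e^{-\Lambda}\}$, uniformly in $K$, with an explicit $\Lambda$. The converses allow arbitrary timers, messages and feedback.

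**Index Terms**—Converse bounds, covariance matrix testing, distributed detection, Gaussian graphical models, ordered transmissions.

## I. Introduction

Long-range transmissions are a major energy cost in a sensor network, so it is natural to ask how few of them suffice for optimal detection. Blum and Sadler [2] showed that if independent sensors report in decreasing order of log-likelihood ratio magnitude, the fusion center (FC) can stop early with no increase in error. The method was extended to a mean shift in a Gaussian graphical model (GGM) in [3]. Chen, Blum, Sadler and Zhang [1] treated covariance testing in a decomposable GGM, with a cluster head (CH) in each of its $K$ cliques. Their main result [1, Theorem 3] is that, on a fixed graph, the average saving exceeds $\lceil K/2\rceil-1$ once the smallest eigenvalue $\lambda$ of the clique covariances is large.

The later extension to change detection [4] also guarantees a saving of about one half. Sen Gupta and Mehta [5] gave ordering schemes for more general correlated measurements. For nodes with individual log-likelihood ratios, Adhikary and Mehta [6] used feedback after each step to reach an average of two transmissions at high signal-to-noise ratio. The single-transmission detector of [7] is consistent, but it is not designed to attain the Bayes risk. We know of no converse for the problem of [1], and of no analysis that is uniform in the network size.

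This paper determines what the best scheme can do. The first contribution replaces $\lceil K/2\rceil-1$ by the optimal value $K-\min\{\pi_0,\pi_1\}$. This holds under the hypothesis and with the feedback of [1]. With one more feedback bit, it holds whenever the Bayes error vanishes. The second contribution concerns networks of any size. With $N$ sensors and independence number $\alpha$, the minimum average number of transmissions is $1+\alpha\lambda^{-N/(2\alpha)}$ up to logarithmic factors. The third and main contribution is the exact first-order value of this minimum for a class of graphs containing both examples of [1].

Several ingredients come from earlier work. Informative silence appears in censoring [8]. Certifying a global inequality by local thresholds is standard in distributed monitoring [9], [10]. Our converse starts from the rectangle argument of communication complexity [11] and uses a Donsker–Varadhan type change of measure to handle overlapping cliques.

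### A. Notation and Organization

We write $P_i,E_i$ for probability and expectation under $H_i$, $\gamma$ for standard Gaussian measure, and $[\cdot]^{\mathcal V}$ for zero-padding to an $N\times N$ matrix. The tail $\bar F_p(t)=\Pr(\chi_p^2>t)$ satisfies

$$\bar F_p(t)\sim \frac{(t/2)^{p/2-1}e^{-t/2}}{\Gamma(p/2)}\qquad(t\to\infty),\tag{1}$$

$$\bar F_p^{-1}(s)=2\ln\tfrac1s+(p-2)\ln\ln\tfrac1s-2\ln\Gamma(p/2)+o(1)\qquad(s\to0).\tag{2}$$

Section II formulates the problem. Section III presents the scheme and the theorems. Section IV gives examples and Section V concludes. The longer proofs are in the appendices.

## II. Covariance Testing in Decomposable Gaussian Graphical Models

### A. Decomposable Models

We use the following facts from [12]. Let $\mathcal G$ be a decomposable graph on $\mathcal V=\{1,\dots,N\}$. Its maximal cliques $\mathcal C_1,\dots,\mathcal C_K$, where $K\le N$, can be ordered so that each separator $\mathcal S_k=\mathcal C_k\cap\bigcup_{j<k}\mathcal C_j$, $k\ge2$, lies in an earlier clique. Any clique may be placed first, and we put $\mathcal S_1=\emptyset$. Joining each clique to such an earlier one gives a junction tree, in which the cliques containing a given sensor form a subtree.

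A Gaussian density that is Markov on $\mathcal G$ factors as $\prod_k f(\mathbf x_{\mathcal C_k})/f(\mathbf x_{\mathcal S_k})$, and its covariance satisfies

$$\Sigma^{-1}=\sum_k[\Sigma_{\mathcal C_k}^{-1}]^{\mathcal V}-\sum_k[\Sigma_{\mathcal S_k}^{-1}]^{\mathcal V},\qquad \det\Sigma=\prod_k\frac{\det\Sigma_{\mathcal C_k}}{\det\Sigma_{\mathcal S_k}}.\tag{3}$$

Let $m_i$ be the number of cliques containing sensor $i$, and let $m=\max_i m_i$. A sensor is *private* if $m_i=1$ and *shared* otherwise. Let $\lambda$ and $\bar\lambda$ be the smallest and largest eigenvalues among all the $\Sigma_{\mathcal C_k}$. Each ratio in (3) is the determinant of a Schur complement of order $|\mathcal C_k\setminus\mathcal S_k|$ with eigenvalues in $[\lambda,\bar\lambda]$. Hence

$$0\prec\Sigma^{-1}\preceq (m/\lambda)\mathbf I,\qquad N\ln\lambda\le\ln\det\Sigma\le N\ln\bar\lambda.\tag{4}$$

### B. The Testing Problem and Lossless Schemes

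We test $H_0:\mathbf x\sim\mathcal N(0,\mathbf I)$ against $H_1:\mathbf x\sim\mathcal N(0,\Sigma)$, where $\Sigma\ne\mathbf I$ is Markov on $\mathcal G$. The priors $\pi_0,\pi_1>0$ are fixed. Put $\pi_{\min}=\min\{\pi_0,\pi_1\}$, $\tau=\ln(\pi_0/\pi_1)$ and

$$L_k=2\ln\frac{f_1(\mathbf x_{\mathcal C_k})f_0(\mathbf x_{\mathcal S_k})}{f_0(\mathbf x_{\mathcal C_k})f_1(\mathbf x_{\mathcal S_k})},\qquad D=\ln\det\Sigma+2\tau .$$

The Bayes decision $\delta_B$ equals 1 when $\sum_kL_k\ge2\tau$, that is, when $\mathbf x^T(\mathbf I-\Sigma^{-1})\mathbf x\ge D$. Its error probability is $P_e$. For $\lambda>m$, put $D'=D/(1-m/\lambda)$. By (4),

$$\|\mathbf x\|^2<D\ \Rightarrow\ \delta_B=0,\qquad \|\mathbf x\|^2\ge D'\ \Rightarrow\ \delta_B=1.\tag{5}$$

Comparing $x_1^2$ with $\sqrt\lambda$ shows that $P_e\to0$ as $\lambda\to\infty$, uniformly over all models.

**Assumption 1.** As in [1], CH $k$ obtains $\mathbf x_{\mathcal C_k}$ at no cost and learns about other observations only through the FC. The CHs are synchronized, and only their transmissions to the FC are counted.

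A *scheme* operates as follows. The history of times, senders and messages is public. Given the history and $\mathbf x_{\mathcal C_k}$, CH $k$ chooses a waiting time $t_k\in[0,\infty]$ and a real vector as its message. If all waiting times are infinite, the run ends and the FC decides from the history. Otherwise the CH with the lexicographically smallest $(t_k,k)$ transmits, and the procedure repeats. All maps are Borel. This model includes the ordering of [1] and any feedback from the FC.

A scheme is *lossless* if it terminates almost surely and has error probability $P_e$. Since ties in the Bayes test have probability zero, such a scheme outputs $\delta_B$ for almost every $\mathbf x$. Let $n$ be its number of transmissions, and define

$$\bar n=\pi_0E_0n+\pi_1E_1n,\qquad K_s=K-\bar n,\qquad n^*=\inf_{\text{lossless}}\bar n.$$

Randomization does not reduce $n^*$, because a randomized lossless scheme is lossless for almost every seed.

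## III. Lossless Detection with the Fewest Transmissions

### A. Guessing and Verifying by Silence

In our scheme one CH guesses the decision, and the others speak only when their data threaten that guess. Suppose $\lambda\ge2m$ and $D>0$. Choose weights $w_{ik}\ge0$ with $\sum_{k:\,i\in\mathcal C_k}w_{ik}=1$, and set

$$U_k=\sum_{i\in\mathcal C_k}w_{ik}x_i^2,\qquad\text{so that}\qquad\sum_kU_k=\|\mathbf x\|^2.$$

Choose also thresholds $a_k$, a nonempty set $\mathcal L$ of clusters with one member designated the *pilot*, and a number $b\ge4mD/|\mathcal L|$. Cluster $k$ is *high* if $U_k>a_k$. It is *low* if $k\in\mathcal L$ and $\|\mathbf x_{\mathcal C_k}\|^2<b$. A cluster can be both. The scheme has two versions, A and B.

1. In version B only, each CH that is both high and low sends $U_k$. The FC announces $g_0=1$ if version B is used and nobody transmitted, and $g_0=0$ otherwise.
2. The guess is $g=0$ if the pilot is low and $g=1$ otherwise. The pilot transmits if and only if $g\ne g_0$. The FC infers $g$ and announces it.
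3. If $g=0$, each high CH that has not sent $U_k$ does so, and the FC stops with $H_0$ if $\sum_k\max\{U_k,a_k\}<D$. If $g=1$, each low CH transmits, and the FC stops with $H_1$ if at most $|\mathcal L|/2$ do.
4. If the FC has not stopped, every CH sends $L_k$.

Each message is at most one real number, and the FC broadcasts at most three bits.

**Theorem 1.** Both versions of the scheme are lossless.

*Proof:* A stop with $H_0$ implies $\|\mathbf x\|^2<D$. A stop with $H_1$ implies $\|\mathbf x\|^2\ge|\mathcal L|b/(2m)\ge2D\ge D'$. Both decisions equal $\delta_B$ by (5). In Step 4 the FC computes $\delta_B$ directly. ∎

### B. Bounds on the Average Number of Transmissions Saved

Define

$$\nu=\sum_kP_0(k\text{ is high}),\qquad \psi=P_0(\text{no }k\in\mathcal L\text{ is high}),$$

$$\phi=P_0\Big(\sum_k\max\{U_k,a_k\}\ge D\Big),\qquad \epsilon=\max_{k\in\mathcal L}\max\{P_1(k\text{ is low}),P_0(k\text{ is not low})\}.$$

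**Theorem 2.** The better of the two versions satisfies

$$K_s\ge K-\pi_0\nu-\min\{\pi_1,\pi_0\psi\}-K\phi-7K\epsilon.\tag{6}$$

*Proof:* Under $H_0$, the messages $U_k$ cost at most $\nu$ on average. Step 3 with $g=1$ costs at most $K\epsilon$, and Step 4 at most $K(\phi+\epsilon)$. Step 2 costs at most $\epsilon$ in version A. In version B it costs at most $\psi+K\epsilon$, since the pilot transmits only if no member of $\mathcal L$ is high or some member is not low.

Under $H_1$, Step 1 and the two branches of Step 3 each cost at most $K\epsilon$. By Markov's inequality, more than half of $\mathcal L$ is low with probability at most $2\epsilon$, so Step 4 costs at most $3K\epsilon$. Step 2 costs at most 1 in version A. In version B it costs at most $K\epsilon$, since the pilot transmits only if some cluster is low. Averaging over the hypotheses gives (6). ∎

The next theorem is the optimal form of [1, Theorem 3].

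**Theorem 3.** Fix any decomposable graph.

(a) Every lossless scheme has $K_s\le K-\pi_{\min}+P_e$.

(b) If $\lambda\to\infty$, there are lossless schemes with $K_s\to K-\pi_{\min}$ whose only feedback is a stop signal.

(c) If merely $P_e\to0$, the same limit is attained with one additional feedback bit.

*Proof:* See Appendix A. ∎

### C. Networks of Arbitrary Size

Theorem 3 does not say how large $\lambda$ must be relative to $K$. We answer this under the following condition.

**Assumption 2.** For a fixed integer $M\ge2$, we have $|\mathcal C_k|\le M$ for all $k$, $m\le M$, and $\bar\lambda\le M\lambda$.

In Theorems 4 and 5, limits are taken as $\lambda\to\infty$. All constants and error terms depend only on $M$ and the priors. In particular, they are uniform in $K$, the graph and $\Sigma$.

Let $\alpha$ be the largest number of pairwise nonadjacent sensors, and put $\rho=N/\alpha$.

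**Theorem 4.** Under Assumption 2 there are $c,C>0$ such that, for all large $\lambda$,

$$\max\Big\{\pi_{\min}-P_e,\ \frac{c\,\alpha\lambda^{-\rho/2}}{\sqrt{\ln\lambda}}\Big\}\le n^*\le\pi_{\min}+C\alpha\lambda^{-\rho/2}(\ln\lambda)^{3M/2}.$$

*Proof:* See Appendices B and C. ∎

Now suppose that each clique $k$ has $p_k\ge1$ private sensors, so that $\alpha=K$. Put $v_i=m_i/(m_i-1)$ for a shared sensor and $v_i=1$ for a private one. Define

$$\ell=\frac{D}{2K},\qquad c_k=\frac{\ell^{\,p_k/2-1}}{\Gamma(p_k/2)}\prod_{i\in\mathcal C_k}\sqrt{v_i},\qquad \Lambda=Ke^{-\ell}\Big(\prod_{k=1}^Kc_k\Big)^{1/K}.\tag{7}$$

Let $\theta$ be the fraction of cliques having at least $\rho+1/4$ sensors.

**Theorem 5.** Let Assumption 2 hold. Suppose that $\mathcal G$ is connected, $K\ge2$, and every clique has a private sensor. Then

$$n^*\ge\pi_0\Lambda+\min\{\pi_1,\pi_0e^{-\Lambda}\}-o(1+\Lambda),\tag{8}$$

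and the scheme of Section III-A attains

$$\bar n\le\pi_0\Lambda+\min\{\pi_1,\pi_0e^{-\theta\Lambda}\}+o(1+\Lambda).\tag{9}$$

If all cliques have the same size, then $\theta=1$, and therefore

$$n^*=(1+o(1))\big(\pi_0\Lambda+\min\{\pi_1,\pi_0e^{-\Lambda}\}\big).\tag{10}$$

*Proof:* See Appendices B and D. ∎

The main term in (8) is strictly increasing in $\Lambda$, equals $\pi_{\min}$ at zero, and is at least $\pi_{\min}(1+\Lambda)/2$. Thus, even with unequal clique sizes, the optimal limit $n^*\to\pi_{\min}$ holds if and only if $\Lambda\to0$. Likewise, $n^*$ stays bounded if and only if $\Lambda$ does, and $n^*\sim\pi_0\Lambda$ when $\Lambda\to\infty$.

## IV. Numerical Examples

We evaluate the formulas for the two graphs of [1], with equal priors. No simulation is involved.

### A. A Fixed Number of Clusters

Take a chain of $K=20$ cliques of five sensors with one-sensor separators. As $\lambda\to\infty$, the guarantee in [1] is 11 transmissions, whereas Theorem 3 gives the optimum $1/2$.

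A better analysis of the scheme in [1] would not close this gap. Let $\Sigma$ be a growing multiple of a fixed matrix, and use the coefficients of [1, Theorem 3]. Under $H_0$, each local statistic of [1], divided by $-\ln\lambda$, tends to a number in $(4,5)$. The stopping rule of [1] then requires $5n>4(K-n)$, so $n\ge9$. That scheme also needs a transmission under $H_1$, so its limiting average is at least 5.

### B. A Growing Number of Clusters

Let Assumption 2 hold and let $K\ge\ln\lambda$. In the chain, an interior clique has three private sensors and two with $m_i=2$. Hence

$$\Lambda\sim4K\sqrt{\ell/\pi}\,e^{-\ell}\asymp K\lambda^{-2}\sqrt{\ln\lambda}.$$

The limit $1/2$ is therefore attainable exactly when $K=o(\lambda^2/\sqrt{\ln\lambda})$. For the full binary tree of four-sensor cliques, (7) gives $\Lambda\sim\sqrt{8/\pi}\,Ke^{-\ell}\asymp K\lambda^{-3/2}$. In both cases $n^*\sim(\Lambda+e^{-\Lambda})/2$, which is about $0.68$, $1.07$ and $2.50$ at $\Lambda=1$, $2$ and $5$.

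## V. Conclusion

On a fixed decomposable graph with vanishing Bayes error, lossless covariance testing needs $\pi_{\min}+o(1)$ transmissions on average. For large networks satisfying Assumption 2, the minimum is governed by the independence number, and (10) gives its first-order value for a broad class of graphs. Three feedback bits suffice to attain it. We have not determined the exact minimum at moderate $\lambda$.

## Appendix A: Proof of Theorem 3

(a) Let $d$ be the decision for the empty history. Almost surely, $n\ge1$ whenever $\delta_B=1-d$. This event has overall probability at least $\pi_{1-d}-P_e$.

For the other parts, fix $i_*$ with $\pi_{i_*}=\pi_{\min}$.

(b) Let $\mathcal C_1$ contain a sensor of largest variance $\sigma^2\ge\lambda$ under $H_1$. By (4) and Hadamard's inequality, $D\to\infty$ and $D\le N\ln\sigma^2+2\tau=o(\sigma^2)$. Let $g$ be the indicator of $\|\mathbf x_{\mathcal C_1}\|^2\ge2D$. Use three time slots.

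- CH 1 transmits if and only if $g=i_*$. The FC infers $g$ and stops with $H_1$ if $g=1$.
- Each CH with $\|\mathbf x_{\mathcal C_k}\|^2\ge D/K$ transmits. The FC stops with $H_0$ if none does.
- Every CH sends $L_k$.

For $\lambda\ge2m$ this is lossless by (5). Under $H_i$, with probability tending to one, $g=i$ and nobody transmits after the first slot. Since always $n\le2K+1$, we get $\bar n\to\pi_{i_*}$.

(c) The Bhattacharyya coefficient $\int\sqrt{f_0f_1}$ of a clique equals $\prod_\xi(2\sqrt\xi/(1+\xi))^{1/2}$, where $\xi$ runs over its covariance eigenvalues. Put first the clique with the smallest coefficient $\beta$.

We claim that $\beta\to0$. Otherwise, along a subsequence, all clique eigenvalues stay in a compact subset of $(0,\infty)$. Then $\operatorname{tr}\Sigma$ and, by (4), $\Sigma^{-1}$ are bounded. On such a compact set of matrices $P_e$ is continuous and positive, which contradicts $P_e\to0$.

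Let $u=K^{-1}\ln(1/\beta)$, and let $g$ be the indicator of $L_1\ge2\tau$. CH 1 transmits if and only if $g=i_*$, and the FC announces $s=2g-1$. Next, CH 1 objects if $s(L_1-2\tau)\le Ku$, and CH $k\ge2$ objects if $sL_k<-u$. If nobody objects, then $s(\sum_kL_k-2\tau)>0$, so $\delta_B=g$ and the FC stops. Otherwise every CH sends $L_k$.

Put $s_i=2i-1$. Direct integration gives $E_ie^{-s_iL_k/2}=1$ and $E_ie^{-s_iL_1/4}=\beta$. Hence

$$P_i(s_iL_k<-u)\le e^{-u/2},\qquad P_i\big(s_i(L_1-2\tau)\le Ku\big)\le e^{|\tau|/2}\beta^{3/4}.$$

Both bounds vanish. So under $H_i$, with probability tending to one, $g=i$ and nobody objects. Again $n\le2K+1$, and $\bar n\to\pi_{i_*}$. ∎

## Appendix B: What Silence Can Certify

Fix a lossless scheme, let $\lambda>m$, and work under $H_0$. Let $\mathcal B_1,\dots,\mathcal B_J$ be disjoint sets of CHs, called *blocks*. Let $\mathcal V_j$ be a nonempty set of sensors observed by no CH outside $\mathcal B_j$. A block is *silent* if none of its CHs ever transmits.

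Holding the coordinates outside $\mathcal V_j$ fixed, let $A_j$ be the set of values of $\mathbf x_{\mathcal V_j}$ that make block $j$ silent. Put

$$u_j=1-\gamma(A_j),\qquad R_j=\operatorname*{ess\,sup}_{\mathbf y\in A_j}\|\mathbf y\|^2,$$

with $R_j=0$ if $A_j$ is null.

**Lemma 1.**

(i) $\sum_jE_0u_j\le E_0n$.

(ii) $A_j$ is an intersection of sets indexed by $k\in\mathcal B_j$, the $k$-th of which constrains only the coordinates in $\mathcal V_j\cap\mathcal C_k$.

(iii) Almost surely on $\{\delta_B=0\}$, $\ \sum_{j\text{ silent}}R_j\le D'$.

*Proof:* Part (i) holds because $u_j$ is the conditional probability that block $j$ transmits, given the coordinates outside $\mathcal V_j$.

For (ii), run the scheme with the waiting times of $\mathcal B_j$ forced to be infinite. This muted run, finite or not, does not depend on $\mathbf x_{\mathcal V_j}$. By induction on the history, block $j$ is silent in the true run exactly when none of its CHs would have preempted any step of the muted run, including its termination. For CH $k$ this is a condition on $\mathbf x_{\mathcal C_k}$ alone.

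For (iii), note that the muted run of a silent block is the true run. Replace $\mathbf x_{\mathcal V_j}$ by an arbitrary point of $A_j$, simultaneously for all silent $j$. A CH in a silent block sees only its own block's replacement, so it still preempts nothing. The other CHs see no change. By induction, the history and the decision are unchanged.

The scheme may differ from $\delta_B$ on a null set, so we choose the replacements at random. For each $j$, draw an infinite sequence of independent standard Gaussian vectors, independent of everything else. There are countably many ways to substitute members of these sequences for some of the $\mathbf x_{\mathcal V_j}$, and each yields a standard Gaussian vector. Almost surely, the scheme outputs $\delta_B$ on all of them.

Also almost surely, whenever $\gamma(A_j)>0$, the squared norms of the members of sequence $j$ lying in $A_j$ have supremum $R_j$. Substitute such members in the silent blocks, leaving blocks with null $A_j$ unchanged. On $\{\delta_B=0\}$ each resulting vector has Bayes decision 0, and so has squared norm below $D'$ by (5). Taking suprema proves (iii). ∎

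## Appendix C: Proof of Theorem 4

The vertices of a decomposable graph can be partitioned into $\alpha$ complete sets, and no fewer [13]. Thus $1\le\rho\le M$ and $K\le N\le M\alpha$. By (4), $D/\alpha=\rho\ln\lambda+O(1)$.

*Upper bound.* Assign each set of the partition to a clique containing it. These cliques are distinct, by minimality. For an assigned clique, let $U_k$ be the sum of $x_i^2$ over its set and let $a_k=D/\alpha-1$. For the other cliques, let $U_k=a_k=0$.

Put $\zeta=\lambda^{-\rho/2}(\ln\lambda)^{3M/2}$. By (1), both $P_0(U_k>a_k)$ and $E_0(U_k-a_k)^+$ are $O(\zeta)$. Thus $\nu=O(\alpha\zeta)$, and Markov's inequality gives

$$\phi=P_0\Big(\sum_k(U_k-a_k)^+\ge\alpha\Big)=O(\zeta).$$

Let $\mathcal L$ consist of the assigned cliques of size at least $\rho-1/\ln\lambda$. From $N\le M|\mathcal L|+\alpha(\rho-1/\ln\lambda)$ we get $|\mathcal L|\ge\alpha/(M\ln\lambda)$. So $b=(\ln\lambda)^3$ is admissible for large $\lambda$. The $H_1$ density of $\mathbf x_{\mathcal C_k}$ is at most $(2\pi\lambda)^{-|\mathcal C_k|/2}$. Enclosing a ball in a cube therefore gives, for $k\in\mathcal L$,

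$$P_1(k\text{ is low})\le(b/\lambda)^{|\mathcal C_k|/2},\qquad P_0(k\text{ is not low})\le\bar F_M(b).\tag{11}$$

The second bound decays faster than any power of $\lambda$. Hence $\epsilon=O(\zeta)$, and Theorem 2 gives the upper bound.

*Lower bound.* The first term is Theorem 3(a). For the second, take $\alpha$ pairwise nonadjacent sensors $i_1,\dots,i_\alpha$. Apply Lemma 1 with $\mathcal V_j=\{i_j\}$ and with $\mathcal B_j$ the set of CHs observing $i_j$. These blocks are disjoint, and $u_j\ge\bar F_1(R_j)$.

Work on $\{\delta_B=0\}$, and let $s$ be the number of silent blocks. If $s<\alpha(1-1/\ln\lambda)$, then $n\ge\alpha/\ln\lambda$. Otherwise $D'/s\le\rho\ln\lambda+O(1)$. Since $\bar F_1$ is convex and decreasing on $[0,\infty)$, Lemma 1(iii) and (1) then give

$$\sum_ju_j\ge s\bar F_1(D'/s)\ge c'\alpha\lambda^{-\rho/2}(\ln\lambda)^{-1/2}$$

for a constant $c'>0$. In both cases $n+\sum_ju_j$ is at least the last expression, for large $\lambda$. Take expectations, and use Lemma 1(i) and $P_0(\delta_B=0)\to1$. ∎

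## Appendix D: Proof of Theorem 5

Put $q=\Lambda/K$ and $a_k^\circ=2\ln(c_k/q)$. By (4) and (7),

$$\sum_ka_k^\circ=D,\qquad \ell=\tfrac\rho2\ln\lambda+O(1),\qquad q=e^{-\ell+O(\ln\ell)},\qquad a_k^\circ=2\ell+O(\ln\ell).\tag{12}$$

In particular, $\ell^rq\to0$ for every fixed $r$.

### A. Achievability

Let $\mathcal L$ be the set of cliques of size at least $\rho+1/4$. Connectedness makes $\mathcal S_2,\dots,\mathcal S_K$ nonempty, so

$$K(\rho+\tfrac12)\le N+K-1\le\sum_k|\mathcal C_k|\le M|\mathcal L|+K(\rho+\tfrac14).$$

Thus $\theta\ge1/(4M)$, and $\theta=1$ if the sizes are equal. The choice $b=(\ln\lambda)^3$ is admissible, and (11) and (12) give $\epsilon=o(q)$.

Take $w_{ik}=1/m_i$ and $a_k=a_k^\circ-1/\ell$. Under $H_0$, $U_k$ is the sum of a $\chi^2_{p_k}$ variable and the independent variable

$$Z_k=\sum_{i\in\mathcal C_k\text{ shared}}x_i^2/m_i .$$

By (1), $\bar F_p(t)\asymp(1+t)^{p/2-1}e^{-t/2}$ on $t\ge0$. Considering $z\le t$ and $z>t$ separately gives

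$$\bar F_p(t-z)/\bar F_p(t)\le C(1+z)^{1/2}e^{z/2}\qquad(t,z\ge0,\ 1\le p\le M).\tag{13}$$

The ratio tends to $e^{z/2}$ as $t\to\infty$. Since shared sensors have $m_i\ge2$, the right side of (13) at $z=Z_k$ has a finite moment of order $3/2$.

Let $h_k=\bar F_{p_k}(a_k-Z_k)$ be the probability that $k$ is high, given all shared sensors. We have $E_0e^{Z_k/2}=\prod_{i\in\mathcal C_k}\sqrt{v_i}$. So dominated convergence, (1), (12) and (13) yield

$$E_0h_k=(1+o(1))c_ke^{-a_k/2}=(1+o(1))q,\qquad E_0h_k^2\le E_0h_k^{3/2}=O(q^{3/2}).$$

These estimates are uniform, because $p_k$ and the law of $Z_k$ range over finite sets. Thus $\nu=(1+o(1))\Lambda$.

Given the shared sensors, the clusters are high independently. Hence $\psi\le E_0e^{-X}$, where $X=\sum_{k\in\mathcal L}h_k$. Each clique meets at most $M^2$ cliques, so $\operatorname{Var}X=O(Kq^{3/2})=o(\Lambda)$. Also $E_0X=(1+o(1))\theta\Lambda$. Therefore

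$$\psi\le e^{-\theta\Lambda}+E_0|X-\theta\Lambda|=e^{-\theta\Lambda}+o(1+\Lambda).$$

Finally, (13) gives $P_0(U_k>t)=O(\bar F_{p_k}(t))$ for $t\ge0$. So $Y_k=(U_k-a_k)^+$ has first and second moments $O(q)$, and $\sum_kY_k$ has mean and variance $O(Kq)$. By Chebyshev's inequality,

$$K\phi=K\,P_0\Big(\sum_kY_k\ge K/\ell\Big)=O(\ell^2q)=o(1).$$

Substituting these estimates in (6) proves (9).

### B. The Cost of a Silent Block

Fix a lossless scheme and an integer $\Delta>2M$. Until the last step, constants and error terms may depend on $\Delta$. They never depend on the scheme.

Adjacent cliques in the junction tree intersect, so its degrees are at most $M^2$. Root the tree, classify its edges by depth modulo $\Delta$, and delete the smallest class. This removes at most $K/\Delta$ edges. Take the components as the blocks $\mathcal B_j$. Each has at most $B=M^{2\Delta}$ cliques.

Let $\mathcal V_j$ consist of all sensors observed only within $\mathcal B_j$, and call the remaining sensors *frozen*. Each frozen sensor lies in the separator of a deleted edge, so there are at most $MK/\Delta$ of them. Put

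$$\kappa_j=\sum_{k\in\mathcal B_j}\ \sum_{i\in\mathcal C_k\text{ frozen}}\ln v_i .$$

Since $m_i\ln v_i\le2$, we have $\sum_j\kappa_j\le2MK/\Delta$.

**Lemma 2.** Uniformly over blocks and over the coordinates outside $\mathcal V_j$,

$$R_j\ge\sum_{k\in\mathcal B_j}(a_k^\circ+2)-\kappa_j-\frac{2u_j}{q}-o(1).\tag{14}$$

*Proof:* Drop the index $j$, and let $k$ range over the block. If $u>\ell^2q$, the right side is negative for large $\lambda$, by (12). So assume $u\le\ell^2q$.

Let $\mathcal I$ be the set of shared sensors in $\mathcal V_j$, and let $\mathbf z$ be their values. Let $s_k(\mathbf z)$ be the probability, over the private sensors of clique $k$, that the $k$-th constraint in Lemma 1(ii) fails. It depends only on the coordinates of $\mathbf z$ in $\mathcal C_k$, and

$$u=E_\gamma\Big[1-\prod_k(1-s_k)\Big].$$

Define

$$\hat s_k=\min\{s_k/q,\ell^3\}+1/\ell,\qquad G=\{\mathbf z:\max_ks_k\le\ell^3q\}.$$

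Since $u\ge E_\gamma\max_ks_k$, we have $\gamma(G^c)\le1/\ell$. For $y_k=\min\{s_k,\ell^3q\}$, Bonferroni's inequality gives $1-\prod_k(1-s_k)\ge(1-B\ell^3q)\sum_ky_k$. As $u/q\le\ell^2$ and $\ell^5q\to0$, it follows that

$$\sum_kE_\gamma\hat s_k\le u/q+o(1).\tag{15}$$

For $\mathbf z\in G$ we have $s_k<q\hat s_k<1$. So the private vectors that satisfy constraint $k$ and have squared norm at least $\bar F_{p_k}^{-1}(q\hat s_k)$ form a set of positive measure. By Fubini's theorem, for almost every $\mathbf z\in G$,

$$R\ge\|\mathbf z\|^2+\sum_k\bar F_{p_k}^{-1}(q\hat s_k).$$

Since $\ln\hat s_k=O(\ln\ell)$, (2), (7) and (12) turn this into

$$R\ge\sum_ka_k^\circ-\kappa+\Psi(\mathbf z)-o(1),\tag{16}$$

where

$$\Psi(\mathbf z)=\|\mathbf z\|^2-\sum_{i\in\mathcal I}m_i\ln v_i-2\sum_k\ln\hat s_k .$$

We average $\Psi$ under the tilted law $\mu=\bigotimes_{i\in\mathcal I}\mathcal N(0,v_i)$. Let $\mu_k,\gamma_k$ be the marginals on $\mathcal I\cap\mathcal C_k$. Applying $\ln y\le y-1$ to $y=\hat s_k\,d\gamma_k/d\mu_k$ gives

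$$E_\mu\ln\hat s_k\le E_\gamma\hat s_k-1+D_{\rm KL}(\mu_k\|\gamma_k).$$

Each $i\in\mathcal I$ lies in exactly $m_i$ cliques of the block, and $m_i(v_i-1)=v_i$. Therefore

$$2\sum_kD_{\rm KL}(\mu_k\|\gamma_k)=\sum_{i\in\mathcal I}m_i(v_i-1-\ln v_i)=E_\mu\|\mathbf z\|^2-\sum_{i\in\mathcal I}m_i\ln v_i .$$

Together with (15), this yields

$$E_\mu\Psi\ge2|\mathcal B|-2u/q-o(1).\tag{17}$$

It remains to restrict the average to $G$. The density $d\mu/d\gamma$ is proportional to $\prod_{i\in\mathcal I}e^{z_i^2/(2m_i)}$. It is bounded in $L^{3/2}(\gamma)$, because $m_i\ge2$ and $|\mathcal I|\le MB$. Hölder's inequality gives $\mu(G^c)=O(\ell^{-1/3})$. Also $\|\Psi\|_{L^2(\mu)}=O(\ln\ell)$. By the Cauchy–Schwarz inequality,

$$E_\mu[\Psi\mid G]=E_\mu\Psi+O(\ell^{-1/6}\ln\ell).$$

Averaging (16) under $\mu(\cdot\mid G)$ and using (17) proves (14). ∎

### C. Completion of the Converse

Sum (14) over the silent blocks and apply Lemma 1(iii). At most $n$ blocks are not silent, and each has $\sum_k(a_k^\circ+2)\le4B\ell$. So, almost surely on $\{\delta_B=0\}$,

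$$D'\ge D+2K-4B\ell n-\frac{2MK}{\Delta}-\frac2q\sum_{j\text{ silent}}u_j-o(K).$$

Here $D'-D=o(K)$. Put $\eta=2B\ell q=o(1)$ and $\Lambda'=(1-2M/\Delta)\Lambda$. For large $\lambda$ we obtain

$$\sum_{j\text{ silent}}u_j+\eta n\ge\Lambda'\qquad\text{almost surely on }\{\delta_B=0\}.\tag{18}$$

*Case 1: the empty history gives decision 0.* Then $E_1n\ge P_1(\delta_B=1)=1-o(1)$. By (18) and Lemma 1(i), $(1+\eta)E_0n\ge\Lambda'P_0(\delta_B=0)$. Hence

$$\bar n\ge\pi_0\Lambda'+\pi_1-o(1+\Lambda).\tag{19}$$

*Case 2: the empty history gives decision 1.* Now $n\ge1$ almost surely on $\{\delta_B=0\}$. We must account for this compulsory transmission together with (18).

Let $\sigma_j$ be the smallest pair $(t_k,k)$ in block $j$ at the empty history, and let $\sigma=\min_j\sigma_j$. Given the frozen sensors, the $\sigma_j$ are independent under $H_0$. Put

$$F_j(s)=P_0(\sigma_j<s\mid\text{frozen sensors}),\qquad W=\sum_jF_j(\sigma).$$

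If $\sum_jF_j(s)>w$, then the conditional probability of $\sigma\ge s$ is $\prod_j(1-F_j(s))\le e^{-w}$. The set of such $s$ is upward closed. If nonempty, it is an increasing countable union of sets $\{s':s'\ge s\}$ with $s$ in the set. Thus $P_0(W>w)\le e^{-w}$, and

$$E_0(\Lambda'-W)^+=\int_0^{\Lambda'}P_0(W\le w)\,dw\ge\Lambda'-1+e^{-\Lambda'}.\tag{20}$$

Let $r_j$ be the conditional probability, given the coordinates outside $\mathcal V_j$, that there is a first transmission and that it comes from block $j$. Then $r_j\le u_j$ and $\sum_jE_0r_j=P_0(n\ge1)$.

On $\{\delta_B=0\}$, let $j^*$ be the block that transmits first. For $j\ne j^*$, the smallest pair outside block $j$ is $\sigma$, whose waiting time is finite. So $r_j=F_j(\sigma)$, and $\sum_{j\ne j^*}r_j\le W$. Block $j^*$ is not silent, so (18) gives

$$\sum_{j\ne j^*}u_j+\eta n\ \ge\ \max\Big\{\Lambda',\sum_{j\ne j^*}r_j\Big\}\ \ge\ \sum_{j\ne j^*}r_j+(\Lambda'-W)^+ .$$

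Add $u_{j^*}\ge r_{j^*}$ to this inequality. On $\{\delta_B=1\}$, use only $u_j\ge r_j$. Taking expectations and applying Lemma 1(i), we get

$$(1+\eta)E_0n\ge P_0(n\ge1)+E_0(\Lambda'-W)^+-\Lambda'P_0(\delta_B=1).$$

By (20) and $P_0(\delta_B=1)\to0$,

$$\bar n\ge\pi_0\big(\Lambda'+e^{-\Lambda'}\big)-o(1+\Lambda).\tag{21}$$

Since $e^{-\Lambda'}\ge e^{-\Lambda}$, (19) and (21) give (8) with an additional error of at most $2M\Lambda/\Delta$. As $\Delta$ is arbitrary, (8) follows. Finally, (8) and (9) with $\theta=1$ give (10). ∎

## References

[1] Y. Chen, R. S. Blum, B. M. Sadler, and J. Zhang, "Testing the structure of a Gaussian graphical model with reduced transmissions in a distributed setting," arXiv:1905.01376, 2019.

[2] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, no. 7, pp. 3229–3235, 2008.

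[3] J. Zhang, Z. Chen, R. S. Blum, X. Lu, and W. Xu, "Ordering for reduced transmission energy detection in sensor networks testing a shift in the mean of a Gaussian graphical model," *IEEE Trans. Signal Process.*, vol. 65, no. 8, pp. 2178–2189, 2017.

[4] Y. Chen, R. S. Blum, and B. M. Sadler, "Ordering for communication-efficient quickest change detection in a decomposable graphical model," arXiv:2008.03871, 2020.

[5] S. Sen Gupta and N. B. Mehta, "Correlation-aware ordered transmissions scheme for energy-efficient detection," in *Proc. IEEE ICC*, 2020.

[6] S. Adhikary and N. B. Mehta, "Improving energy-efficiency using successively reordered transmissions and feedback," in *Proc. IEEE GLOBECOM*, 2021.

[7] P. Braca, S. Marano, and V. Matta, "Single-transmission distributed detection via order statistics," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[8] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

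[9] M. Dilman and D. Raz, "Efficient reactive monitoring," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[10] D. Keren, G. Sagy, A. Abboud, D. Ben-David, A. Schuster, I. Sharfman, and A. Deligiannakis, "Geometric monitoring of heterogeneous streams," *IEEE Trans. Knowl. Data Eng.*, vol. 26, 2014.

[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[12] S. L. Lauritzen, *Graphical Models*. Clarendon Press, 1996.

[13] F. Gavril, "Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph," *SIAM J. Comput.*, vol. 1, 1972.
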